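# A characterization of the conditional independence relations of cains

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang (Ann. Inst. Stat. Math. 62:747–773, 2010) proved that conditional independence in his cain algebra satisfies the graphoid and strong separoid axioms. We replace these necessary conditions by a necessary and sufficient one, for any finite number $n$ of variables. The context condition in Wang's marginalization axiom is read as an inclusion, and we treat the axioms both with and without unique factorization into prime coins. In both cases implication is decidable in time $2^{O(n)}$. Only the version without unique factorization is sound for strictly positive distributions. For this version, and also for strictly positive distributions on finite state spaces, we show that a complete system of inference rules needs a rule with at least $2^{n-4}-1$ premises when $n\ge6$. This order of growth is optimal. We also determine all families of conditioning sets that can make a fixed pair independent in a strictly positive finite-state Markov network on a given graph. Cains with roots are complete for this problem.

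**Keywords** Cain · Conditional independence · Graphoid · Implication problem · Markov network · Odds ratio

## 1 Introduction

The formal study of conditional independence (CI) goes back to Dawid (1979) and Spohn (1980). Their rules led to the graphoid of Pearl and Paz (1987) and the separoid of Dawid (2001). Studený (1992) proved that no finite list of such rules describes probabilistic CI, and related results are due to Šimeček (2006) and Sullivant (2009). These proofs use implications with $O(n)$ premises on $n$ variables. For unrestricted discrete distributions the implication problem is undecidable (Li 2023).

Algebraic methods reach further than short lists of rules. Studený (2005) encodes CI statements by integer vectors called imsets. Tanaka et al. (2015) combine linear algebra with the factorization of densities to obtain sufficient conditions for implication. Wang (2010) axiomatizes the multiplication and marginalization of densities in a structure called the *cain*, and Wang (n.d.) develops polynomial computations in it. The main results of Wang (2010), Theorems 18 and 19, state that the CI relation of a cain is a graphoid and a strong separoid. They leave open which relations occur, and hence what the cain axioms can prove.

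This paper answers that question. To a set $M$ of statements and a pair of variables we attach an Abelian group, whose generators behave like the conditional log odds ratios of the pair. We prove that $M$ comes from a cain exactly when every generator that vanishes belongs to a statement of $M$ (Theorem 2). Necessity rests on the factorization idea used by Wang (2010) and Tanaka et al. (2015). The new point is sufficiency, for which marginalization has to be constructed on a whole group. Wang's formulation also includes unique factorization into prime coins. We characterize the relations under that additional requirement too, and show that it excludes some positive distributions.

The same groups lead to two results on strictly positive distributions with finite state spaces. First, any rules that are sound for these distributions and as strong as the cain must include one with $\Omega(2^n)$ premises, and $O(2^n)$ premises suffice (Theorem 3). Second, for a given undirected graph and a given pair of vertices, we describe all patterns of CI of that pair which a Markov distribution can have (Theorem 4). The closest earlier work on such patterns that we know is Drton et al. (2024), on Gaussian directed models with one additional statement.

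Section 2 fixes the axioms. Section 3 introduces the interaction groups and the construction of marginalization. Section 4 contains the characterization and its consequences, and Sect. 5 discusses their limits. The longer proofs are in the Appendix.

## 2 The cain

### 2.1 Definition and basic properties

Wang works over a Boolean algebra with the descending chain condition. Such an algebra is finite, so we use the subsets of a set $N$ with $n$ elements. Juxtaposition denotes union, a minus sign denotes set difference, and $i$ also stands for $\{i\}$.

**Definition 1** *(cain)* A *cain* on $N$ is an Abelian group $\mathfrak C$, whose elements are called *coins*, with the following structure. Each coin $g$ has a *context* $\mathfrak I(g)\subseteq N$, and
$$\mathfrak I(1)=\emptyset,\qquad \mathfrak I(g^{-1})=\mathfrak I(g),\qquad \mathfrak I(gh)\subseteq \mathfrak I(g)\cup \mathfrak I(h).$$
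For each $A\subseteq N$ there is a *raising coin* $\mathbb T^A$ with context $A$, and $\mathbb T^\emptyset=1$. For each $X\subseteq\mathfrak I(g)$ there is a coin $\int_Xg$, and

- M1: $\mathfrak I(\int_Xg)\subseteq\mathfrak I(g)-X$;
- M2: $\int_X\mathbb T^A=\mathbb T^{A-X}$ for $X\subseteq A$;
- M3: $\int_{XY}gh=(\int_Xg)(\int_Yh)$ for $X\subseteq\mathfrak I(g)-\mathfrak I(h)$ and $Y\subseteq\mathfrak I(h)-\mathfrak I(g)$;
- M4: $\int_\emptyset g=g$.

**Definition 2** A cain is *rational* if every coin $g$ has, for each integer $m\geq1$, exactly one $m$th root, and this root has context $\mathfrak I(g)$. A cain is *factorial* if some family of raising coins $\mathbb T^S$, called *primes*, is a basis of the group $\mathfrak C$, and the context of $\prod_S(\mathbb T^S)^{m_S}$ is the union of the sets $S$ with $m_S\ne0$.

*Remark 1* M1–M4 are (11)–(14) of Wang (2010), except that his (11) has equality in place of inclusion. Inclusion is needed: the other axioms give $\int_i\mathbb T^{ij}/\mathbb T^j=1$, even when the integrand has context $ij$.

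Wang obtains contexts from a unique factorization into primes (his Theorem 2 and Definition 4). His setting, taken literally apart from M1, is therefore the factorial cain. Uniqueness is an additional assumption, since an identity such as $\mathbb T^{12}\mathbb T^{34}=\mathbb T^{13}\mathbb T^{24}$ is compatible with his group axioms and leaves every raising coin prime. Definition 1 keeps the properties of contexts that he derives from it (his Theorem 3), and does not require every coin to be generated by raising coins. We treat both versions.

A *positive distribution* will always mean a strictly positive distribution on a product of finite sets indexed by $N$. There is no bound on the sizes of these sets.

*Example 1* Let $p$ be a positive distribution with marginals $p_A$, and suppose that each variable has at least two values. Choose positive distributions $\mu_i\ne p_i$, and put $\mu_A=\prod_{i\in A}\mu_i$. Let $\mathfrak C$ be the group of positive functions, let $\mathfrak I(g)$ be the set of variables on which $g$ depends, and let $\int_X$ be integration with respect to $\mu_X$. Put $\mathbb T^A=p_A/\mu_A$. This coin depends on every $i\in A$, since otherwise $p_i=\mu_i$. We obtain a rational cain.

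Constant variables will also be allowed. They can be replaced by independent random signs without changing CI among disjoint sets.

M3 and M4 give
$$\textstyle\int_Xgh=h\int_Xg\qquad\text{for }X\subseteq\mathfrak I(g)-\mathfrak I(h).\tag{1}$$

**Definition 3** *(conditional independence)* We write $X\perp\!\!\!\perp Y|Z$ if $\mathbb T^{XYZ}\mathbb T^Z=\mathbb T^{XZ}\mathbb T^{YZ}$.

This is the relation in Wang's Theorems 18 and 19. In Example 1 it is probabilistic CI.

### 2.2 Elementary statements

For distinct $i,j\notin K$, the statement $i\perp\!\!\!\perp j|K$ is called *elementary* and is written $(ij|K)$. The *model* of a cain, or of a distribution, is the set of elementary statements that hold in it. The next lemma is a case of Wang's factorization theorem.

**Lemma 1** *If $\mathbb T^{ijK}=gh$ with $j\notin\mathfrak I(g)$ and $i\notin\mathfrak I(h)$, then $(ij|K)$ holds.*

*Proof* Since $gh$ has context $ijK$, we have $i\in\mathfrak I(g)$ and $j\in\mathfrak I(h)$. By M2, M3 and (1),
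$$\textstyle\mathbb T^{jK}=h\int_ig,\qquad \mathbb T^{iK}=g\int_jh,\qquad \mathbb T^K=(\int_ig)(\int_jh).$$
Hence $\mathbb T^{iK}\mathbb T^{jK}=\mathbb T^{ijK}\mathbb T^K$. □

The *components* of $X\perp\!\!\!\perp Y|Z$ are the elementary statements $(ij|K)$ with $i\in X-Z$, $j\in Y-Z$ and $Z\subseteq K\subseteq XYZ-ij$. As for semigraphoids (Matúš 1992), the model determines the whole relation.

**Lemma 2** *In a cain, $X\perp\!\!\!\perp Y|Z$ holds if and only if $X\cap Y\subseteq Z$ and all its components hold.*

*Proof* We may assume that $X$ and $Y$ are disjoint from $Z$. Suppose that $\mathbb T^{XYZ}=\mathbb T^{XZ}\cdot(\mathbb T^{YZ}/\mathbb T^Z)$. Marginalizing over $X-Y$ and using (1) gives $\mathbb T^{(X\cap Y)Z}=\mathbb T^Z$. Comparison of contexts shows that $X\cap Y=\emptyset$. Marginalization in the same way allows $X$ and $Y$ to be replaced by any subsets. Take their intersections with $ijK$ and apply Lemma 1.

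Conversely, enumerate $X=\{i_1,\dots,i_p\}$ and $Y=\{j_1,\dots,j_q\}$. The product of the equations of the components $(i_sj_t|Zi_1\cdots i_{s-1}j_1\cdots j_{t-1})$ telescopes to the required equation. □

From now on, all statements have pairwise disjoint $X,Y,Z$.

## 3 Interaction groups

### 3.1 Definition and basic properties

**Definition 4** Let $M$ be a set of elementary statements and let $\emptyset\ne S\subseteq N$. The *interaction group* $H_S(M)$ is the additive Abelian group with generators $[A]_S$, $A\subseteq N$, and relations
$$[A]_S=0\quad\text{if }S\not\subseteq A,$$
$$[klL]_S+[L]_S=[kL]_S+[lL]_S\quad\text{if }(kl|L)\in M.$$

The relations of the second kind are the elementary imsets of Studený (2005). For a pair $S=ab$, put $V=N-ab$ and $\omega(K)=[abK]_{ab}$. Then $H_{ab}(M)$ is generated by the $\omega(K)$, $K\subseteq V$, subject to
$$\begin{aligned}
\omega(K)&=0&&\text{if }(ab|K)\in M,\\
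\omega(kK)&=\omega(K)&&\text{if }(ak|bK)\in M\text{ or }(bk|aK)\in M,\\
\omega(klK)+\omega(K)&=\omega(kK)+\omega(lK)&&\text{if }(kl|abK)\in M.
\end{aligned}\tag{2}$$
In a positive distribution with model $M$, the log odds ratios of $a$ and $b$ given $K$ satisfy the same relations.

### 3.2 Constructing marginalization

Let $G=\bigoplus_{\emptyset\ne S\subseteq N}G_S$ be a direct sum of additive Abelian groups. It plays the role of the interaction decomposition of a log-linear model. Define
$$\mathfrak I(g)=\bigcup\{S:g_S\ne0\}.$$
Call two disjoint sets *unlinked in* $g$ if no $S$ with $g_S\ne0$ meets both of them.

**Theorem 1** *(extension) Let $t_A\in G$, $A\subseteq N$, satisfy $\mathfrak I(t_A)=A$. Suppose that*
$$t_A+t_{A-ij}=t_{A-i}+t_{A-j}\tag{3}$$
*whenever distinct $i,j\in A$ are unlinked in $t_A$. Then there are operations $\int_X$ that make $G$ a cain with raising coins $t_A$.*

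The proof is in the Appendix.

## 4 Conditional independence

### 4.1 The characterization

**Theorem 2** *Let $M$ be a set of elementary statements on a finite set $N$.*

(i) *$M$ is the model of a cain if and only if $[ijK]_{ij}\ne0$ in $H_{ij}(M)$ for every $(ij|K)\notin M$.*

(ii) *$M$ is the model of a rational cain if and only if $[ijK]_{ij}$ has infinite order in $H_{ij}(M)$ for every $(ij|K)\notin M$.*

(iii) *$M$ is the model of a factorial cain if and only if, for every $(ij|K)\notin M$, there are a set $S$ with $ij\subseteq S\subseteq ijK$ and a homomorphism $f:H_S(M)\to\mathbb Z$ such that $f[S]_S=1$ and $f[ijK]_S\ne0$.*

*Proof* *Necessity.* Let $M$ be the model of $\mathfrak C$. Let $\mathfrak D$ be the subgroup of products $gh$ with $j\notin\mathfrak I(g)$ and $i\notin\mathfrak I(h)$. The assignment $[A]_{ij}\mapsto\mathbb T^A\mathfrak D$ respects the relations of Definition 4, so it defines a homomorphism $H_{ij}(M)\to\mathfrak C/\mathfrak D$. If $(ij|K)\notin M$, then $\mathbb T^{ijK}\notin\mathfrak D$ by Lemma 1. This gives the condition in (i).

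In a rational cain, $(\mathbb T^{ijK})^m=gh$ implies $\mathbb T^{ijK}=g^{1/m}h^{1/m}$. Thus no positive power of $\mathbb T^{ijK}$ is in $\mathfrak D$, which gives the condition in (ii).

In a factorial cain, $\mathbb T^{ijK}\notin\mathfrak D$ implies that its factorization contains a prime $\mathbb T^S$ with $ij\subseteq S\subseteq ijK$. Let $f[A]_S$ be the exponent of this prime in $\mathbb T^A$. This defines the homomorphism required in (iii).

*Sufficiency.* We shall choose homomorphisms $\varphi_S:H_S(M)\to G_S$ with two properties:

- (a) $\varphi_i[A]_i\ne0$ whenever $i\in A$;
- (b) for every $(ij|K)\notin M$, some $S\supseteq ij$ has $\varphi_S[ijK]_S\ne0$.

Given such a choice, put $t_A=(\varphi_S[A]_S)_S$. By (a), $\mathfrak I(t_A)=A$. The equation
$$t_{ijK}+t_K=t_{iK}+t_{jK}$$
holds for $(ij|K)\in M$ by Definition 4. For $(ij|K)\notin M$ it fails in the component $S$ given by (b), and $i,j$ are not unlinked in $t_{ijK}$. Theorem 1 therefore applies and yields a cain with model $M$.

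To obtain (a), note that there is a homomorphism
$$H_i(M)\to\mathbb Z,\qquad [A]_i\mapsto1\quad\text{for all }A\ni i.\tag{4}$$
For (i), take $G_S=H_S(M)$ and the identity maps. For (ii), take $G_S=H_S(M)\otimes\mathbb Q$ and the natural maps. The resulting cain is then rational.

For (iii), let $F_S$ be the set of homomorphisms $f:H_S(M)\to\mathbb Z$ with $f[S]_S=1$. Let $\mathcal P=\{S:F_S\ne\emptyset\}$. Put $G_S=\mathbb Z$ for $S\in\mathcal P$, and $G_S=0$ otherwise.

A nonempty $F_S$ is a coset of a group isomorphic to some $\mathbb Z^r$, and each map $f\mapsto f[A]_S$ is affine on it. The product of finitely many nonzero affine functions is a nonzero polynomial. We can therefore choose $\varphi_S\in F_S$ that is nonzero on every generator on which some member of $F_S$ is nonzero. Property (a) follows from (4), and (b) from the hypothesis.

The matrix $(\varphi_S[A]_S)_{S,A\in\mathcal P}$ is triangular with respect to inclusion and has unit diagonal. Hence, for every $B\subseteq N$, the elements $t_S$ with $S\in\mathcal P$ and $S\subseteq B$ form a basis of $\{g:\mathfrak I(g)\subseteq B\}$. So the cain is factorial. □

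**Corollary 1** *For each of the three classes of cains in Theorem 2, the consequences of a set of CI statements can be computed in time $2^{O(n)}$. One cain in the class satisfies exactly these consequences.*

*Proof* Start with the set $M$ of components of the given statements. As long as some statement outside $M$ violates the relevant condition of Theorem 2, add it to $M$. The final set is a model.

If $M\subseteq M'$, then $H_S(M')$ is a quotient of $H_S(M)$. A statement outside a model $M'\supseteq M$ is therefore never added. So the final set is the least model containing the initial one.

There are fewer than $n^22^n$ elementary statements. Each test requires solving at most $2^n$ linear systems over $\mathbb Z$ or $\mathbb Q$, of size $2^{O(n)}$. In case (iii) one finds a particular integer solution and a basis of the homogeneous solutions, and inspects one coordinate. All of this takes time polynomial in the size of the systems (Kannan and Bachem 1979). □

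### 4.2 The graphoid

By (2), if $(ak|bK)$ holds in a cain, then $(ab|K)$ and $(ab|kK)$ are equivalent. Taken over all $a,b,k,K$, these equivalences are the elementary form of the graphoid axioms. Thus Wang's graphoid theorem is the part of Theorem 2(i) that uses two premises at a time. The remaining part is not redundant.

*Example 2* The set $M=\{(ab|\emptyset),(ab|c),(ab|d),(cd|ab)\}$ is a graphoid, because none of the above rules applies to it. But (2) gives $\omega(cd)=0$, so every cain that satisfies $M$ satisfies $(ab|cd)$. Rules of this type for positive distributions are due to Spohn (1994).

*Example 3 (unique factorization is not sound)* Suppose that $M$ contains $(ac|bd)$, $(bd|ac)$ and $(ab|\emptyset)$. The first two statements give $[abc]_{abc}=[abcd]_{abc}=0$, and the third gives $[ab]_{ab}=0$. By Theorem 2(iii), every factorial cain that satisfies these statements satisfies $(ab|c)$.

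Now consider the distribution on $\{\pm1\}^4$ proportional to
$$(1-\tfrac18x_ax_b)(1+\tfrac12x_bx_c)(1+\tfrac12x_cx_d)(1+\tfrac12x_dx_a).$$
It satisfies $(ac|bd)$ and $(bd|ac)$. Its marginal on $ab$ is proportional to $(1-\frac18x_ax_b)(1+\frac18x_ax_b)$, so $(ab|\emptyset)$ holds. Its marginal on $abc$ is proportional to
$$(1-\tfrac18x_ax_b)(1+\tfrac12x_bx_c)(1+\tfrac14x_cx_a),$$
so $(ab|c)$ fails. For this reason we do not assume factoriality below.

### 4.3 The number of premises

A *rule* consists of a set of CI statements on $N$, its premises, and one further statement, its conclusion. It is *valid* for a class if every member satisfying the premises satisfies the conclusion. A set of rules is *complete* for the class if every valid rule can be derived by successive applications of its members.

**Theorem 3** *Let $n\ge6$.*

(i) *A set of rules that are valid for positive distributions and complete for cains contains a rule with at least $2^{n-4}-1$ premises.*

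(ii) *Cains have a complete set of valid rules with at most $2^{n-1}$ premises each. Positive distributions have one with at most $2^n$ premises each.*

The proof is in the Appendix. By Example 1, every rule valid for cains is valid for positive distributions. So (i) applies to a complete set of valid rules for either class, and in both classes the number of premises required is $\Theta(2^n)$.

### 4.4 Markov networks

Let $\Gamma$ be an undirected graph on $N$. A cain or a distribution is *Markov* for $\Gamma$ if $X\perp\!\!\!\perp Y|Z$ holds whenever $Z$ separates $X$ from $Y$. Fix distinct $a,b\in N$ and put $V=N-ab$.

Call a nonempty set $C\subseteq V$ a *bridge* if it induces a connected subgraph and contains a neighbour of $a$ and a neighbour of $b$. The empty set counts as a bridge exactly when $a$ and $b$ are adjacent.

**Theorem 4** *For a family $\mathcal K$ of subsets of $V$, the following are equivalent.*

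(i) *Some positive distribution is Markov for $\Gamma$ and satisfies $(ab|K)$ exactly for $K\in\mathcal K$.*

(ii) *Some rational cain has these properties.*

(iii) *There are real numbers $\lambda_C$, one for each bridge $C$, such that*
$$\mathcal K=\Big\{K\subseteq V:\sum_{C\cap K=\emptyset}\lambda_C=0\Big\}.$$

The proof is in the Appendix. Let $v_K$ be the vector indexed by bridges whose entry is $1$ if $C\cap K=\emptyset$ and $0$ otherwise. Linear duality gives the following completeness result.

**Corollary 2** *The Markov property for $\Gamma$ and statements $(ab|K_1),\dots,(ab|K_r)$ imply $(ab|K)$ for positive distributions if and only if they do so for rational cains. This happens exactly when $v_K$ is in the real linear span of $v_{K_1},\dots,v_{K_r}$.*

## 5 Discussions

Theorem 2 also certifies that an implication cannot be proved in the cain. Take
$$M=\{(ac|\emptyset),(ac|b),(ad|b),(bd|c)\}$$
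on four variables. The relations (2) set only the four corresponding generators equal to zero, and otherwise merely identify some of the other generators. So $M$ is the model of a rational cain. In a positive distribution, however, these statements give
$$p(x_a|x_d)=\sum_{x_b,x_c}p(x_a|x_b)p(x_b|x_c)p(x_c|x_d)=\sum_{x_c}p(x_a|x_c)p(x_c|x_d)=p(x_a).$$
This implication is known from the classification for four discrete variables (Matúš 1999). Its proof interchanges two summations, which M1–M4 do not permit. Hence the completeness in Corollary 2 does not extend to arbitrary premises.

We have not characterized the models obtained when such an interchange is added as an axiom. The models of positive distributions themselves are not completely known even for four variables; see Šimeček (2027).

## Appendix

*Proof of Theorem 1.* Write $g|X$ for the sum of the components $g_S$ with $S\cap X\ne\emptyset$.

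*Step 1.* If disjoint sets $X,Y\subseteq A$ are unlinked in $t_A$, then
$$t_A-t_{A-X}=t_{A-Y}-t_{A-XY}.\tag{5}$$
We use induction on $|X|+|Y|$. The claim is trivial if one set is empty, and it is (3) if both are singletons. Otherwise we may assume by symmetry that $|Y|\ge2$.

Choose $j\in Y$. The claim for $(A,X,j)$ gives $t_A-t_{A-j}=t_{A-X}-t_{A-Xj}$. The right side has context disjoint from $X$, so $t_A|X=t_{A-j}|X$. Thus $X$ and $Y-j$ are unlinked in $t_{A-j}$. The claims for $(A,X,j)$ and $(A-j,X,Y-j)$ together give (5).

*Step 2.* Let $C\ne\emptyset$, and let $h\in G$ satisfy $h=h|C$. We define an element $\nu_C(h)$.

Suppose first that $h=t_A|C$ for some $A\supseteq C$, and put $D=\mathfrak I(h)$. Then $C\subseteq D\subseteq A$, and $C$ and $A-D$ are unlinked in $t_A$. By (5) we can set
$$\nu_C(h)=t_A-t_{A-C}=t_D-t_{D-C}.$$
The last expression shows that this does not depend on the choice of $A$. If there is no such $A$, set $\nu_C(h)=h$. In both cases,
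$$\nu_C(h)|C=h,\qquad\mathfrak I(\nu_C(h))\subseteq\mathfrak I(h).\tag{6}$$

*Step 3.* Let $X\subseteq\mathfrak I(g)$. Join two elements of $X$ if both lie in some $S$ with $g_S\ne0$. Let $C_1,\dots,C_r$ be the connected components of this graph, and define
$$\int_Xg=g-\sum_{s=1}^r\nu_{C_s}(g|C_s).$$
M4 is immediate.

Each $S$ with $g_S\ne0$ meets at most one $C_s$. Hence $g|X=\sum_sg|C_s$ and $\mathfrak I(g|C_s)\cap X=C_s$. By (6), the context of $g|C_s-\nu_{C_s}(g|C_s)$ is contained in $\mathfrak I(g)-X$. The same holds for $g-g|X$. Adding these elements proves M1.

For $g=t_A$, the sets $C_s$ and $C_1\cdots C_{s-1}$ are unlinked. So (5) gives
$$\nu_{C_s}(t_A|C_s)=t_A-t_{A-C_s}=t_{A-C_1\cdots C_{s-1}}-t_{A-C_1\cdots C_s}.$$
The sum over $s$ is $t_A-t_{A-X}$, which proves M2.

Under the hypotheses of M3, we have $(g+h)|C=g|C$ for $C\subseteq X$, and $(g+h)|C=h|C$ for $C\subseteq Y$. Also, $X$ and $Y$ are unlinked in $g+h$. The graph on $XY$ defined by $g+h$ is therefore the disjoint union of the graph on $X$ defined by $g$ and the graph on $Y$ defined by $h$. M3 follows. □

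The remaining proofs need distributions with prescribed odds ratios. Fix $a,b$ and put $V=N-ab$. Let $\psi(x_a,x_b,y)$ be a positive function, where $x_a,x_b\in\{\pm1\}$ and $y=(y_v)_{v\in V}$ ranges over a product of finite sets. We identify $\psi$ with the distribution proportional to it. For $K\subseteq V$, let $\psi_K$ be its sum over the variables in $V-K$. Call $\psi$ *homogeneous* if, for every $K$,
$$\omega_\psi(K)=\log\frac{\psi_K(1,1,y_K)\,\psi_K(-1,-1,y_K)}{\psi_K(1,-1,y_K)\,\psi_K(-1,1,y_K)}$$
does not depend on $y_K$.

For homogeneous $\psi$, the statement $(ab|K)$ holds exactly when $\omega_\psi(K)=0$. Taking this log ratio in the equations of Definition 3 shows that $\omega_\psi$ satisfies (2) for the model of $\psi$. Replacing $x_a$ by $-x_a$ changes the sign of $\omega_\psi$.

Two homogeneous functions can be *glued* to form $\psi(x_a,x_b,y)\psi'(x_a,x_b,y')$, in which variable $v$ is the pair $(y_v,y'_v)$. The result is homogeneous, with log odds ratios $\omega_\psi+\omega_{\psi'}$. It satisfies every statement $(kl|abL)$ that holds in both factors. Variables not mentioned in a construction are constant.

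A *chain* is a sequence of distinct elements of $V$, each marked as a *key* or a *relay*, whose last element is a relay. Let $r_1,\dots,r_q$ be the relays in order. Each element $v$ of the chain carries a sign $y_v$. Let $\kappa_s$ be the product of the signs of the keys between $r_{s-1}$ and $r_s$, or before $r_1$ if $s=1$. Put $z_0=(x_a+x_b)/2$ and $z_s=y_{r_s}$. For $0\le\rho<1$, define
$$\psi=\prod_{s=1}^q(1+\rho\,z_{s-1}\kappa_sz_s).\tag{7}$$

**Lemma 3** (i) *The function (7) is homogeneous. If $r_s$ is the first relay in $K$ and all keys before it are in $K$, then $\omega_\psi(K)=\log(1-\rho^{2s})$. In every other case $\omega_\psi(K)=0$.*

(ii) *Let $k,v,l$ occur in this order in the chain, and let $L\subseteq V-kl$. If $v$ is a relay in $L$ or a key outside $L$, then $(kl|abL)$ holds.*

*Proof* (i) If $K$ contains no relay, summing over the relays from last to first leaves a constant. Otherwise let $r_s$ be the first relay in $K$. Summing over $z_1,\dots,z_{s-1}$ turns the first $s$ factors into a constant multiple of
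$$1+\rho^sz_0\kappa_1\cdots\kappa_sz_s.$$
The other factors involve only $r_s$ and later elements. If a key before $r_s$ is outside $K$, summing over it removes all dependence on $x_a,x_b$. If not, the odds ratio is $(1+\rho^s\sigma)(1-\rho^s\sigma)$ for a sign $\sigma$.

(ii) If $v$ is a relay, no factor involves both a variable before $v$ and a variable after $v$. If $v$ is a key, the same is true after summation over $y_v$, which makes its factor constant. In either case, summing over the remaining variables outside $klL$ gives a product of a function free of $y_k$ and a function free of $y_l$. □

Call $\log(1-\rho^{2q})$ the *weight* of the chain. We also allow $x_a$ to be replaced by $-x_a$, which negates the weight. A chain can then be given any real weight.

*Proof of Theorem 3.* (i) Write $N=abcd\cup W$, where $W=\{1,\dots,m\}$ and $m=n-4\ge2$. For $B\subseteq W$ put
$$\ell_c(B)=1,\qquad\ell_d(B)=\min(m,1+\min B),$$
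where $\min\emptyset=\infty$. For $e\in\{c,d\}$, join $B$ to the symmetric difference $B\triangle\{\ell_e(B)\}$ by an *$e$-edge* of *direction* $\ell_e(B)$. The $c$-edges and the $d$-edges are two perfect matchings on the subsets of $W$. Their union is a single cycle, the reflected Gray code (Knuth 2011, Sect. 7.2.1.1).

*Step 1: an implication valid in cains.* Let $\mathcal A$ consist of the statements
$$(ab|B)\quad(B\subseteq W),\qquad\qquad(ab|cdB)\quad(\emptyset\ne B\subseteq W).$$
Let $\mathcal S$ consist of the statements $(cd|abB)$ and $(e\,l\,|\,ab(B-l))$, where $B\subseteq W$, $e\in\{c,d\}$ and $l=\ell_e(B)$.

In $H_{ab}(\mathcal A\cup\mathcal S)$, the relations (2) give $\omega(cdB)=\omega(cB)+\omega(dB)$. They also give $\omega(eB)=\omega(eB')$ for every $e$-edge $\{B,B'\}$. The ends of an edge have sizes of opposite parity, so
$$\sum_{B\subseteq W}(-1)^{|B|}\omega(cdB)=0.$$
All terms with $B\ne\emptyset$ vanish. Hence $\omega(cd)=0$, and $\mathcal A\cup\mathcal S$ implies $(ab|cd)$ in every cain.

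*Step 2: omitting one premise.* Fix $\emptyset\ne D\subseteq W$. We construct a positive distribution $Q_D$ that satisfies $\mathcal S$, and whose true statements of the form $(ab|K)$ are exactly those in $\mathcal A-\{(ab|cdD)\}$.

The vertices $\emptyset$ and $D$ divide the cycle into two arcs. Give the edges of one arc the weights $1,-1,1,\dots$, and those of the other the weights $2,-2,2,\dots$. Let $w_e(B)$ be the weight of the $e$-edge at $B$. Then $w_c(B)+w_d(B)=0$ exactly when $B\notin\{\emptyset,D\}$.

For each $e$-edge $\varepsilon$, with direction $l$ and an end $B$, form a chain as follows. List $W-l$ in decreasing order and append $e$. The keys are the elements of $B-l$, and the weight of the chain is that of $\varepsilon$. By Lemma 3(i), for $B'\subseteq W$ the difference $\omega_\psi(eB')-\omega_\psi(B')$ equals this weight if $B'-l=B-l$, and is zero otherwise.

Glue all these chains. For $E\subseteq cd$ and $B\subseteq W$, the log odds ratio given $EB$ is
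$$h(B)+\sum_{e\in E}w_e(B)$$
for some function $h$ with $h(\emptyset)=0$. By Möbius inversion, write $h(B)=\sum_{\emptyset\ne U\subseteq B}\gamma_U$. For each nonempty $U\subseteq W$, glue on a chain through $U$ with only one relay and with weight $-\gamma_U$. By Lemma 3(i), these chains cancel $h$. Call the result $Q_D$. Its log odds ratios are $\sum_{e\in E}w_e(B)$, so its statements $(ab|K)$ are as required.

It remains to check $\mathcal S$ in each chain. No chain contains both $c$ and $d$, so every $(cd|abB)$ holds. Consider a statement $(e\,l'|ab(B'-l'))$ with $l'=\ell_e(B')$. It holds trivially unless the chain contains both $e$ and $l'$. In that case the chain belongs to an $e$-edge with an end $B$ and direction $l\ne l'$, so $e=d$.

Put $v=\min(l,l')-1$. By the definition of $\ell_d$, exactly one of $B$ and $B'$ contains $v$. Moreover, $v$ lies strictly between $l'$ and $d$ in the chain. It is thus either a key outside $B'-l'$ or a relay in $B'-l'$, and Lemma 3(ii) applies.

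*Step 3: making the other statements agree.* We use the standard fact that the model of an independent product of distributions, formed variable by variable, is the intersection of their models (Studený 2005). Let $Q_0$ be the product of the following positive distributions.

- For each $D$ and each value of $(x_a,x_b)$, take the conditional law of $y$ under $Q_D$, with $a$ and $b$ constant.
- Take the law in which $b$ is constant, $x_a$ is a fair sign, and the $y_v$, $v\in V$, are conditionally independent signs with mean $x_a/2$.
- Take the preceding law with $a$ and $b$ exchanged.

Every statement $(ab|K)$ holds in $Q_0$. The last two laws together violate every $(ak|K)$ and $(bk|K)$ with $k\in V$, and every $(kl|K)$ with $k,l\in V$ and $ab\not\subseteq K$. A statement $(kl|abL)$ holds in $Q_0$ exactly when it holds in all the $Q_D$. Let $\mathcal S'\supseteq\mathcal S$ be the set of these statements, and put $M^*=\mathcal A\cup\mathcal S'$. The product of $Q_0$ and $Q_D$ then has model
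$$M^*-\{(ab|cdD)\}.\tag{8}$$

*Step 4: counting premises.* We finish with the closure argument of Studený (1992). Let $\widehat M$ be the set of CI statements all of whose components are in $M^*$. A member of $\widehat M$ with a component $(ab|cdD)$ has no other component. Indeed, it would otherwise have one of the form $(ak|K)$ or $(bk|K)$ with $k\in V$.

Consider a rule valid for positive distributions whose premises lie in $\widehat M$ and number fewer than $2^m-1$. For some nonempty $D$, no premise has the component $(ab|cdD)$. The distribution with model (8) satisfies the premises, and hence the conclusion. So the conclusion lies in $\widehat M$.

Thus $\widehat M$ is closed under all valid rules with fewer than $2^m-1$ premises. It contains $\mathcal A\cup\mathcal S$ but not $(ab|cd)$. With Step 1, this proves (i).

(ii) Passing between a statement and its components, as in Lemma 2, requires rules with at most two premises. It therefore suffices to bound the number of premises in one step of Corollary 1.

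The relations (2) are integer vectors of length at most $2$ in a space of dimension $2^{n-2}$. Let them generate a lattice $\Lambda$ of rank $r$, and choose $r$ linearly independent ones. By Hadamard's inequality these generate a lattice of covolume at most $2^r$. The covolume of $\Lambda$ is at least $1$, so the index is at most $2^r$. Adding a relation that is not yet in the generated lattice at least halves the index. Hence at most $2r\le2^{n-1}$ of the relations generate $\Lambda$, and their statements suffice as premises.

For positive distributions, a statement is a linear equation among the $2^n$ functions $\log p_A$. Any set of such equations is equivalent to a subset with at most $2^n$ members. □

*Proof of Theorem 4.* Example 1 shows that (i) implies (ii).

(ii)⇒(iii). Let $\omega$ be any function on the subsets of $V$, with values in an Abelian group, that satisfies (2) for the separation statements of $\Gamma$. Put
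$$\lambda_C(\omega)=\sum_{U\subseteq C}(-1)^{|C-U|}\omega(V-U),\qquad\text{so that}\qquad\omega(K)=\sum_{C\subseteq V-K}\lambda_C(\omega).\tag{9}$$
We claim that $\lambda_C(\omega)=0$ unless $C$ is a bridge. There are three cases.

- If $C=\emptyset$ and $a,b$ are not adjacent, then $(ab|V)$ is a separation statement, so $\lambda_\emptyset(\omega)=0$.
- Suppose that $C\ne\emptyset$ contains no neighbour of $a$, and choose $k\in C$. For every $U\subseteq C-k$, the set $N-akU$ separates $a$ from $k$. The terms of $\lambda_C(\omega)$ cancel in pairs by the second line of (2). The same argument applies to $b$.
- Suppose that $k,l$ lie in different connected components of $C$. For every $U\subseteq C-kl$, the set $N-klU$ separates $k$ from $l$. The terms cancel in groups of four by the third line of (2).

Now let $M$ be the model of the cain in (ii). By Theorem 2(ii), the image of $[abK]_{ab}$ in $H_{ab}(M)\otimes\mathbb Q$ is zero exactly for $K\in\mathcal K$. Choose a linear functional that is nonzero on each of the finitely many nonzero images. Applying the claim to its values gives (iii).

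(iii)⇒(i). We first prove the following. For every bridge $C$ and every real $\lambda$ there is a homogeneous $\psi$ that involves only the variables in $abC$, is a product of functions of the edges of $\Gamma$, and has $\lambda_C(\omega_\psi)=\lambda$.

For $C=\emptyset$ take $\psi=\exp(\lambda x_ax_b/4)$. Let $C\ne\emptyset$. By gluing and sign reversal, it suffices to obtain all $\lambda$ in some nondegenerate interval containing $0$. For $\psi$ involving only $abC$, (9) becomes
$$\lambda_C(\omega_\psi)=\sum_{K\subseteq C}(-1)^{|K|}\omega_\psi(K).\tag{10}$$
Choose a spanning tree of $C$, and attach $a$ and $b$ to it as leaves by edges of $\Gamma$. Call the resulting tree $\Theta$. Let $P$ be the set of interior vertices of its path from $a$ to $b$, and let $r\in P$ be the neighbour of $b$. Let $F$ be the set of leaves other than $a$ and $b$. Fix $0<\rho<1$.

If $F=\emptyset$, then $\Theta$ is a path. Give each vertex a sign, and multiply the factors $1+\rho yy'$ over the pairs $y,y'$ of adjacent signs. Only $K=\emptyset$ contributes to (10), which equals
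$$2\log\frac{1+\rho^{|P|+1}}{1-\rho^{|P|+1}}.$$
This takes every positive value as $\rho$ varies, and $\psi=1$ gives the value $0$.

Suppose that $F\ne\emptyset$. To *send* a sign along a path means to store at each subsequent vertex a new sign, whose conditional mean is $\rho$ times the preceding one. Given $x_a$ and $x_b$, send $x_a$ to $r$, where it arrives as $x'$. At $r$, draw and store signs $s_f$, $f\in F$, with probability proportional to
$$1+\frac\theta2(x'+x_b)\prod_{f\in F}s_f,\qquad0\le\theta<1.$$
Send each $s_f$ from $r$ to $f$, using independent noise at every step. Let $y_v$ be the tuple of signs stored at $v$, and let $\psi$ be the conditional probability of $y$ given $x_a,x_b$. It is positive and is a product of functions of the edges of $\Theta$.

If $K$ meets $P$, it separates $a$ from $b$ in $\Theta$, so $\omega_\psi(K)=0$. Suppose that $K$ misses $P$. If it also misses the path from $r$ to some $f\in F$, summing over $s_f$ and its copies shows that $\psi_K$ does not depend on $x_a,x_b$. Again $\omega_\psi(K)=0$.

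In the remaining case, let $\sigma$ be the product, over $f\in F$, of the first copy of $s_f$ stored in $K$. Then $\psi_K$ is
$$1+(\alpha x_a+\beta x_b)\sigma$$
times a function free of $x_a,x_b$. Here $\beta=\theta\rho^t/2$ and $\alpha=\rho^{|P|}\beta$, where $t$ is the total distance from $r$ to these first copies. Thus $\psi$ is homogeneous, and in this case
$$\omega_\psi(K)=\log\frac{1-(\alpha+\beta)^2}{1-(\alpha-\beta)^2}.$$

As $\rho\to1$, we get $\omega_\psi(K)\to\chi(K)\log(1-\theta^2)$. Here $\chi(K)$ is the indicator that $K$ misses $P$ and meets the path from $r$ to every $f\in F$. Let $\xi_v$ be the indicator of $v\in K$, and orient the branches of $\Theta$ in $C-P$ away from $P$. Define $\chi_v=\xi_v$ for $v\in F$, and
$$\chi_v=\xi_v+(1-\xi_v)\prod_{u\text{ child of }v}\chi_u$$
for the other vertices of $C-P$. Then $\chi$ is the product of all $1-\xi_v$ with $v\in P$ and all $\chi_v$ with $v\in C-P$ adjacent to $P$ in $\Theta$.

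By induction along the branches, the coefficient of $\prod_{v\in C}\xi_v$ in this multilinear polynomial is $\pm1$. Equivalently,
$$\sum_{K\subseteq C}(-1)^{|K|}\chi(K)=\pm1.$$
So (10) is nonzero for $\theta=1/2$ and some $\rho<1$. For this $\rho$ it is continuous in $\theta$ and vanishes at $\theta=0$. This gives the required interval.

For any $\psi$ constructed for $C$, the coefficient $\lambda_D(\omega_\psi)$ vanishes unless $D\subseteq C$, because $\omega_\psi(K)$ depends only on $K\cap C$. It also vanishes unless $D$ is a bridge, by the claim following (9).

Now treat the bridges in order of decreasing size. For each $C$, glue on a function that brings the current coefficient at $C$ to the value $\lambda_C$ prescribed in (iii). This leaves the coefficients already treated unchanged. The final distribution is positive and factorizes over the edges of $\Gamma$, so it is Markov. By (9), its log odds ratio given $K$ is $\sum_{C\cap K=\emptyset}\lambda_C$. This proves (i). □

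## References

Dawid, A. P. (1979). Conditional independence in statistical theory (with discussion). *Journal of the Royal Statistical Society: Series B, 41*, 1–31.

Dawid, A. P. (2001). Separoids: A mathematical framework for conditional independence and irrelevance. *Annals of Mathematics and Artificial Intelligence, 32*, 335–372.

Drton, M., Henckel, L., Hollering, B., Misra, P. (2024). Faithlessness in Gaussian graphical models. arXiv:2404.05306.

Kannan, R., Bachem, A. (1979). Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM Journal on Computing, 8*, 499–507.

Knuth, D. E. (2011). *The art of computer programming* (Vol. 4A). Boston: Addison-Wesley.

Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory, 69*. arXiv:2205.11461.

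Matúš, F. (1992). On equivalence of Markov properties over undirected graphs. *Journal of Applied Probability, 29*, 745–749.

Matúš, F. (1999). Conditional independences among four random variables III: Final conclusion. *Combinatorics, Probability and Computing, 8*, 269–276.

Pearl, J., Paz, A. (1987). Graphoids: A graph-based logic for reasoning about relevance relations. In *Advances in artificial intelligence II* (pp. 357–363). Amsterdam: North-Holland.

Šimeček, P. (2006). Classes of Gaussian, discrete and binary representable independence models have no finite characterization. In *Proceedings of Prague Stochastics 2006*.

Šimeček, P. (2027). Conditional-independence structures of four binary variables. arXiv:2612.43101.

Spohn, W. (1980). Stochastic independence, causal independence, and shieldability. *Journal of Philosophical Logic, 9*, 73–99.

Spohn, W. (1994). On the properties of conditional independence. In P. Humphreys (Ed.), *Patrick Suppes: Scientific philosopher* (Vol. 1, pp. 173–194). Dordrecht: Kluwer.

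Studený, M. (1992). Conditional independence relations have no finite complete characterization. In *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes* (Vol. B, pp. 377–396). Dordrecht: Kluwer.

Studený, M. (2005). *Probabilistic conditional independence structures*. London: Springer.

Sullivant, S. (2009). Gaussian conditional independence relations have no finite complete characterization. *Journal of Pure and Applied Algebra, 213*, 1502–1506.

Tanaka, K., Studený, M., Takemura, A., Sei, T. (2015). A linear-algebraic tool for conditional independence inference. *Journal of Algebraic Statistics, 6*, 150–167.

Wang, J. (2010). A universal algebraic approach for conditional independence. *Annals of the Institute of Statistical Mathematics, 62*, 747–773.

Wang, J. (n.d.). Computation of conditional independence using cain polynomials. *RIMS Kôkyûroku*, Kyoto University.
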